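# THE LOGARITHM IN KERNEL ESTIMATION FOR WICKSELL'S CORPUSCLE PROBLEM CANNOT BE OMITTED IN $L_1$

Claude

*Autonomous unpublished manuscript*

We study the $L_1$ error of the kernel estimator of Van Es and Hoogendoorn for the sphere radius density in Wicksell's corpuscle problem. The observations are independent, the kernel is a symmetric Lipschitz density with compact support, and the bandwidths $h$ are nonrandom. The estimator, in its normalized form, is consistent for every density with a finite mean if and only if $h\to0$ and $\liminf nh^2/\log(1/h)>0$. The estimator of Hall and Smith fails for some density under every sequence $h\to0$. For radii bounded away from zero, $h\to0$ and $nh^2\to\infty$, we also find the exact asymptotic minimax $L_1$ risk for estimating the kernel-smoothed density divided by the mean radius. If $h=n^{-1/6}$ and the radii have no common upper bound, the maximal risk of the kernel estimator can be reduced by the factor $\sqrt{2/5}$, and no estimator does better.

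*AMS subject classification:* 62G07, 62C20, 62G20

*Key words and phrases:* kernel density estimators, minimax risk, stereology, universal consistency

## 1. Introduction.

Suppose that a plane cuts through a medium containing spheres whose radii have a density $f$ on $(0,\infty)$, with distribution function $F$ and finite mean $\mu$. We observe independent radii $X_1,\dots,X_n$ of the circular profiles and wish to recover $f$. Write $q=f/\mu$. By Wicksell (1925) the observations have density $g(y)=y\gamma(y)$, where

$$\gamma(y)=\int_y^\infty\frac{q(r)}{\sqrt{r^2-y^2}}\,dr,\qquad y>0. \tag{1.1}$$

Changing the order of integration gives

$$\int_0^\infty y\gamma(y)\,dy=\int_0^\infty rq(r)\,dr=1,\qquad E\frac1{X_1}=\int_0^\infty\gamma(y)\,dy=\frac{\pi}{2\mu}. \tag{1.2}$$

Kernel estimators of $f$ were proposed by Taylor (1983), Hall & Smith (1988) and Van Es & Hoogendoorn (1988, 1990). We refer to the 1988 report of the last two authors as EH. For bounded densities with compact support in $(0,\infty)$, EH bound the pointwise variance by a multiple of $\log(1/h)/(nh^2)$. They deduce pointwise consistency when $h\to0$ and $nh^2/\log(1/h)\to\infty$, and they suspect that the logarithm is superfluous. At a fixed point it is. We show that for the $L_1$ error, with no restrictions on $f$, their condition is almost exactly the right one.

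For direct observations the corresponding question was settled by Devroye (1983): the kernel estimator is $L_1$ consistent either for all densities or for none, according to whether $h\to0$ and $nh\to\infty$. This dichotomy turns out to fail in the corpuscle problem. Devroye (1989) constructed a universally consistent deconvolution estimator by truncation, and $L_1$ risk bounds in deconvolution are given by Marteau & Sart (2023) and, for distribution functions, by Scricciolo (2026). In the corpuscle problem, Antoniadis, Fan & Gijbels (2001) and Kerkyacharian, Petrushev, Picard & Willer (2007) study wavelet type estimators for bounded radii. Groeneboom & Jongbloed (1995), Golubev & Levit (1998) and Gili, Jongbloed & Van der Vaart (2023) obtain the rate $\sqrt{\log n/n}$ for the distribution function at a point. Their logarithm comes from the singularity in (1.1), while ours comes from the range of the radii. We know of no earlier necessary and sufficient condition for $L_1$ consistency in this problem, and of no exact $L_1$ minimax constant.

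In section 2 we derive a formula for the $L_1$ variation of the estimator of EH which holds uniformly in $f$. In section 3 we determine the bandwidths that give consistency, for each single density and for all densities at once. Section 4 contains the lower bound for arbitrary estimators and an estimator that attains it. The estimators of Taylor and of Hall & Smith are treated in section 5.

## 2. The variation of the kernel estimator.

Throughout, $K$ is a symmetric, Lipschitz continuous probability density which vanishes outside $[-1,1]$. We write $K_h(x)=K(x/h)/h$ and $\langle z\rangle=1+|z|$. Unless stated otherwise, $C$ denotes constants that depend only on $K$, and $\|\cdot\|_1$ is the norm of $L_1(0,\infty)$. The estimator of EH is

$$f_{nh}(x)=\frac1n\sum_{i=1}^n\psi_h(x,X_i),\qquad \psi_h(x,t)=\frac{-2}{\pi h^2}\int_0^t\frac{K'((x-u)/h)}{\sqrt{t^2-u^2}}\,du. \tag{2.1}$$

Theorem 2.1 of EH states that

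$$Ef_{nh}=K_h*q-K_h/\mu. \tag{2.2}$$

Its proof uses only Fubini's theorem and the inversion of (1.1). Since $K'$ is bounded, it applies to every $f$ with a finite mean.

Define

$$L(z)=\int_0^\infty s^{-1/2}K'(z-s)\,ds,\qquad c_0=\frac{\sqrt2}{\pi},\qquad \kappa=\sqrt{2/\pi}\;c_0\|L\|_2. \tag{2.3}$$

By Plancherel's theorem $\|L\|_2^2=\int_0^\infty\xi\hat K(\xi)^2d\xi$, where $\hat K$ is the characteristic function of $K$. For the Epanechnikov kernel this gives $\kappa=3\pi^{-3/2}$. The next two results are proved in the appendix.

**Lemma 2.1.** *Put $z=(t-x)/h$. Both $L(z)$ and $\psi_h(x,t)$ vanish for $z\le-1$, and $|L(z)|\le C\langle z\rangle^{-3/2}$. For $0<x<2h$ we have*

$$|\psi_h(x,t)|\le \frac{C}{h\max(t,h)}, \tag{2.4}$$

*and for $x\ge2h$ we have*

$$|h^{3/2}t^{1/2}\psi_h(x,t)|\le C\langle z\rangle^{-3/2},\qquad |h^{3/2}t^{1/2}\psi_h(x,t)-c_0L(z)|\le C\frac ht\langle z\rangle^{-1/2}. \tag{2.5}$$

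If $x\ge2h$ and $z>-1$, then $t\ge x/2$. The lemma therefore implies

$$\sup_t|\psi_h(x,t)|\le Ch^{-3/2}x^{-1/2},\qquad \|\psi_h(\cdot,t)\|_1\le C\{h\max(t,h)\}^{-1/2}. \tag{2.6}$$

It also gives $\int_0^\infty h^2\psi_h(x,t)^2dx\le C/t$, so that by (1.2)

$$\int_0^\infty h^2E\psi_h(x,X_1)^2\,dx\le C/\mu. \tag{2.7}$$

**Theorem 2.2.** *For every density $f$ with a finite mean and every $0<h\le\mu$,*

$$\int_0^\infty\Big|\sqrt{nh^2\operatorname{var}f_{nh}(x)}-c_0\|L\|_2\sqrt{\gamma(x)}\Big|\,dx\le C(h/\mu)^{1/6}.$$

The bound holds even when $\sqrt\gamma$ is not integrable, which is the case that matters below. From now on we write

$$N=h\sqrt n,\qquad \Lambda(T)=\int_0^T\sqrt{\gamma(x)}\,dx.$$

**Theorem 2.3.** *Let $f$ be any density with a finite mean. For $0<h\le\mu$ and $T>0$,*

$$\Big|E\int_0^T|f_{nh}-Ef_{nh}|-\frac{\kappa\Lambda(T)}{N}\Big|\le\frac CN\Big\{\Big(\frac h\mu\Big)^{1/6}+\Big(\frac T{nh}\Big)^{1/2}\Big\}. \tag{2.8}$$

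*For all $h>0$ and $T\ge2h$,*

$$E\int_T^\infty|f_{nh}-Ef_{nh}|\le C(hT)^{-1/2}P(X_1>T/2). \tag{2.9}$$

**Proof.** Let $\bar Y$ be the mean of $n$ independent copies of a centred variable $Y$ with variance $\sigma^2>0$. Lemma 8 in chapter 5 of Devroye & Györfi (1985) shows that

$$\big|E|\bar Y|-\sigma\sqrt{2/(\pi n)}\big|\le c\,E|Y|^3/(n\sigma^2)$$

for a universal constant $c$. The right side is at most $c\|Y\|_\infty/n$, and this last bound is trivially valid if $\sigma=0$. By (2.6),

$$\Big|E|f_{nh}(x)-Ef_{nh}(x)|-\sqrt{(2/\pi)\operatorname{var}f_{nh}(x)}\Big|\le Cn^{-1}h^{-3/2}x^{-1/2}.$$

Integrating over $(0,T)$ and using theorem 2.2 we get (2.8).

The left side of (2.9) is at most $2E\int_T^\infty|\psi_h(x,X_1)|dx$. This integral vanishes unless $X_1>T/2$, so (2.9) follows from (2.6). □

The logarithm enters through the Cauchy–Schwarz inequality

$$\Lambda(T)-\Lambda(a)=\int_a^T\sqrt{g(x)/x}\,dx\le\sqrt{P(X_1>a)\log(T/a)},\qquad 0<a<T. \tag{2.10}$$

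By (1.2) we also have $\Lambda(\mu)\le\sqrt{\pi/2}$. Taking $a=\mu$, and then $a$ large, we find

$$\Lambda(T)\le\sqrt{\pi/2}+\sqrt{\log_+(T/\mu)},\qquad \Lambda(T)=o(\sqrt{\log T})\ \text{ as }T\to\infty. \tag{2.11}$$

The second relation holds for each fixed $f$, but not uniformly.

**Remark 2.4.** The growth of $\Lambda$ can be read off from $F$. Put $V=(1-F)/\mu$ and $\Gamma(T)=\int_0^T\sqrt{V(x)/x}\,dx$. Then

$$\Lambda(T)\le C\,\Gamma(T),\qquad\Gamma(T)\le C(\Lambda(T)+1). \tag{2.12}$$

Indeed $\int_x^\infty\gamma\le\pi V(x)/2$, whence $\int_x^{2x}\sqrt\gamma\le\sqrt{\pi xV(x)/2}$. Integration with respect to $dx/x$ over $(0,T)$ gives the first bound. Conversely, $\gamma(x)\ge\int_x^\infty r^{-1}q(r)\,dr$, so $V(x)\le\sum_{k\ge0}2^{k+1}x\gamma(2^kx)$. Hence $\Gamma(T)\le\sum_{k\geq0}2^{(1-k)/2}\Lambda(2^kT)$, and (2.10) gives the second bound.

**Remark 2.5.** If $g$ is bounded and continuous at $x>0$, then (2.5) and dominated convergence give $nh^2\operatorname{var}f_{nh}(x)\to c_0^2\|L\|_2^2\,g(x)/x$ as $h\to0$. This is the order that EH expected, and that Hall & Smith (1988) found for the other two estimators. We claim no novelty for this pointwise statement.

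## 3. Necessary and sufficient conditions for consistency.

To estimate $f$ itself, EH differentiate a smoothed version of the estimator of $F$ studied by Watson (1971). The result is

$$\hat f_n=\hat\mu f_{nh}+K_h,\qquad \hat\mu=\frac{\pi n}{2\sum_{i=1}^n1/X_i}.$$

By (1.2), $\hat\mu\to\mu$ almost surely. Let $h=h_n$ be nonrandom and put $J_n=\|\hat f_n-f\|_1$.

**Theorem 3.1.** *Let $f$ be any density with a finite mean. If $h\to0$ and $nh^2\to\infty$, then*

$$J_n=\kappa\hat\mu\,\frac{\Lambda(1/h)}{h\sqrt n}+o(1)\quad\text{almost surely.} \tag{3.1}$$

*For an arbitrary sequence of bandwidths the following statements are equivalent.*

*(i) $J_n\to0$ in probability.*

*(ii) $J_n\to0$ almost surely.*

*(iii) $h\to0$ and $\displaystyle\int_0^{1/h}\sqrt{\frac{1-F(x)}{x}}\,dx=o(h\sqrt n)$.*

**Proof.** Put $W_n=\|f_{nh}-Ef_{nh}\|_1$. By (2.2),

$$\hat f_n-f=\hat\mu(f_{nh}-Ef_{nh})+(K_h*f-f)+(\hat\mu/\mu-1)(K_h*f-K_h). \tag{3.2}$$

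The norm of the last term tends to zero almost surely. If $h\to0$ the middle term also tends to zero in $L_1$, and then $J_n=\hat\mu W_n+o(1)$ almost surely.

Following Yurinskii (1974), write $W_n-EW_n$ as the sum of the martingale differences $d_i$ obtained by conditioning successively on $X_1,\dots,X_n$. The triangle inequality gives

$$n|d_i|\le\|\psi_h(\cdot,X_i)\|_1+E\|\psi_h(\cdot,X_1)\|_1.$$

By (2.6) and (1.2), $|d_i|\le C/(nh)$, and the conditional variances add up to at most $C/(\mu nh)$. Bernstein's inequality for martingales (Freedman (1975)) now gives, for $\delta>0$,

$$\operatorname{var}W_n\le\frac{C}{\mu nh},\qquad P(|W_n-EW_n|>\delta)\le2\exp\Big(-\frac{nh\delta^2}{C(\mu^{-1}+\delta)}\Big). \tag{3.3}$$

The same bounds hold if the norm is taken over any nonrandom interval.

Suppose that $h\to0$ and $N\to\infty$. Then $nh\ge\sqrt n$ eventually, so $W_n-EW_n\to0$ almost surely by (3.3) and the Borel–Cantelli lemma. Theorem 2.3 with $T=1/h$ gives $EW_n=\kappa\Lambda(1/h)/N+o(1)$. This proves (3.1).

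By (2.12), statement (iii) says that $h\to0$ and $\Lambda(1/h)/N\to0$, and this forces $N\to\infty$. In view of (3.1), it remains to show that (i) implies $h\to0$ and $N\to\infty$.

Suppose first that $h\ge h_0>0$ along a subsequence. Take $T=2h\sqrt n$, and use (2.7) with the Cauchy–Schwarz inequality on $(0,T)$ and (2.9) on $(T,\infty)$. This gives

$$EW_n\le Cn^{-1/4}\{(\mu h)^{-1/2}+h^{-1}\}\to0$$

along the subsequence. Since $K_h*f$ and $f$ have the same integral over the line, and $f$ vanishes on the negative axis,

$$2\|K_h*f-f\|_1\ge\int_{-\infty}^\infty|K_h*f-f|\ge(1-\hat K(h\xi))\Big|\int e^{i\xi x}f(x)\,dx\Big|.$$

For a small fixed $\xi>0$ the right side is bounded away from zero on $h\ge h_0$. By (3.2), (i) fails.

Next suppose that $h\to0$ and that $N$ is bounded along a subsequence. For fixed $h$, convexity of the norm shows that $EW_n$ does not increase with the sample size. Apply (2.8) with $T=1$ and sample size $\max(n,\lceil M/h\rceil)$, where $M$ is a large constant. Since $\Lambda(1)>0$, we obtain

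$$EW_n\ge c\min(N^{-1},h^{-1/2})$$

for large $n$, with $c>0$ depending on $f$ and $K$. By (3.3), $\operatorname{var}W_n/(EW_n)^2=O(h+1/n)$. Hence along the subsequence $W_n$ exceeds a positive constant with probability tending to one, and again (i) fails. □

**Theorem 3.2.** *We have $J_n\to0$ for every density with a finite mean, in probability or almost surely, if and only if*

$$h\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{nh^2}{\log(1/h)}>0. \tag{3.4}$$

*If $h\to0$ and $nh^2\to\infty$ but (3.4) fails, then there is a density with a finite mean for which $\limsup J_n=\infty$ almost surely. It can be taken to vanish near zero and to have bounded derivatives of all orders.*

**Proof.** Sufficiency follows from (3.1) and the second relation in (2.11). By theorem 3.1 it remains to construct the density.

Choose $n_1<n_2<\cdots$ such that, with $T_k=1/h_{n_k}$ and $\ell_k=\log T_k$,

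$$\ell_k\ge2,\qquad n_kh_{n_k}^2\le8^{-k}\ell_k.$$

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Take $f$ proportional to

$$\frac{\chi(x)}{x^2}\sum_{k\ge1}\frac{2^{-k}}{\ell_k}\Big\{1-\chi\Big(\frac{x}{2T_k}\Big)\Big\}.$$

The first moment of the $k$th term is at most $2^{-k}\log(4T_k)/\ell_k\le2^{1-k}$, so the mean is finite. The series and all its differentiated series converge uniformly.

For $1\le x\le T_k/2$ we have

$$\gamma(x)\ge\int_x^{2x}\frac{q(r)}r\,dr\ge\frac{c\,2^{-k}}{\ell_kx^2},$$

with $c>0$ independent of $k$. Hence $\Lambda(T_k)\ge c'2^{-k/2}\sqrt{\ell_k}$, and $\Lambda(1/h)/N\ge c'2^k$ at $n=n_k$. By (3.1), $J_{n_k}\to\infty$ almost surely. □

**Remark 3.3.** The conditions $h\to0$ and $nh^2\to\infty$ suffice for every $f$ with a finite moment of some order larger than one, because the integral in (iii) is then bounded.

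For an explicit density on the other side, let $f(x)\sim Ax^{-2}(\log x)^{-1-\delta}$ as $x\to\infty$, with $A>0$ and $0<\delta<1$. Substituting $r=xs$ in (1.1), and using $\int_1^\infty s^{-2}(s^2-1)^{-1/2}ds=1$, we find $\gamma(x)\sim q(x)$. So $\Lambda(T)$ is asymptotic to a positive multiple of $(\log T)^{(1-\delta)/2}$. Take $nh^2=(\log n)^\alpha$ with $\alpha>0$. By (3.1), $J_n$ tends almost surely to zero if $\alpha>1-\delta$, to a finite positive constant if $\alpha=1-\delta$, and to infinity if $\alpha<1-\delta$.

## 4. A lower bound for all estimators.

The estimator of EH was designed to be unbiased for $K_h*q$, and by (2.2) it is so on $(h,\infty)$. We now ask how much better any estimator of this function can be. For an estimator $\hat q$, that is, a measurable function of $x$ and the sample, put

$$r_n(\hat q,f)=E\int_h^\infty|\hat q(x)-K_h*q(x)|\,dx.$$

Fix $\varepsilon>0$, and let $R=R_n\to\infty$, where $R_n=\infty$ is allowed. Let $\mathcal F_n$ be the class of bounded densities with compact support in $[\varepsilon,R]$. Every member of this class satisfies the assumptions of EH.

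**Theorem 4.1.** *If $h\to0$ and $nh^2\to\infty$, then*

$$\sup_{f\in\mathcal F_n}r_n(f_{nh},f)\sim\kappa\sqrt{\frac{\log\min(nh,R)}{nh^2}}, \tag{4.1}$$

$$\inf_{\hat q}\sup_{f\in\mathcal F_n}r_n(\hat q,f)\sim\kappa\sqrt{\frac{\log\min(h\sqrt n,R)}{nh^2}}. \tag{4.2}$$

*The estimator that equals $f_{nh}$ on $(0,h\sqrt n]$ and zero elsewhere attains (4.2).*

The lower bound applies the local asymptotic minimax argument of Hájek (1972) on many short intervals at once. An analogous exact $L_1$ result for discrete distributions is due to Kamath, Orlitsky, Pichapati & Suresh (2015).

**Proof.** On $\mathcal F_n$ we have $\mu\ge\varepsilon$, and $\gamma$ vanishes beyond $R$. The upper bound in (4.1) follows from theorem 2.3 with $T=nh$ and (2.11). For the truncated estimator use (2.8) with $T=N$, together with (2.11) and

$$\int_N^\infty K_h*q\le\int_{N-h}^\infty q\le\frac1{N-h}.$$

For the lower bounds we use the density with

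$$q_0(x)=\frac1{\ell x^2}I_{[\varepsilon,T]}(x),\qquad\ell=\log(T/\varepsilon).$$

Any nonnegative integrable $q$ with $\int xq(x)\,dx=1$ equals $f/\mu$ for the density $f=q/\int q$, so this is legitimate. By (1.1),

$$\gamma_0(y)=\frac{\sqrt{1-y^2/T^2}}{\ell y^2}\quad(\varepsilon\le y\le T),\qquad \gamma_0(y)\ge\frac{\varepsilon^{-2}-T^{-2}}{2\ell}\quad(0<y<\varepsilon). \tag{4.3}$$

Thus $\Lambda(T)\ge\sqrt\ell-o(1)$ as $T\to\infty$, while $\Lambda(h)\le\sqrt{\pi/2}$. Take $T=\min(nh,R)$ and apply (2.8) on $(0,T)$ and on $(0,h)$. This completes the proof of (4.1).

For the lower bound in (4.2) take $T=\min(N,R)$. We proceed in four steps. In these steps the constants may also depend on $\varepsilon$ and on the quantities $\delta$, $B$, $\Phi$ and $A$ introduced below, but not on $n$, $j$ or $\theta$.

*Step 1. Choice of the perturbations.* Let $\mathcal D$ be the space of smooth, compactly supported functions with integral zero. For $\phi\in\mathcal D$ put

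$$\mathcal A\phi(w)=\int_w^\infty\phi(v)(v-w)^{-1/2}dv.$$

Since $\int\phi=0$, we have $\mathcal A\phi(w)=O(\langle w\rangle^{-3/2})$. The Fourier transform of $\mathcal A\phi$ has modulus $\sqrt{\pi/|\xi|}\,|\hat\phi(\xi)|$, which is positive almost everywhere unless $\phi=0$. So $\mathcal A$ is injective. Moreover, a function orthogonal to all translates of a nonzero $\mathcal A\phi$ vanishes, so $\mathcal A\mathcal D$ is dense in $L_2(\mathbb R)$. The identity $\int_p^v\{(w-p)(v-w)\}^{-1/2}dw=\pi$ gives

$$\int_{-\infty}^vL(w)(v-w)^{-1/2}dw=\pi K(v),\qquad \int L(w-u)\mathcal A\phi(w)\,dw=\pi\,K*\phi(u). \tag{4.4}$$

Fix a small $\delta>0$. Choose $\phi\in\mathcal D$, supported in some interval $(-S,S)$, with $\|\mathcal A\phi-L\|_2\le\delta$, and let $B=2S/\delta$. Take the span of the translates $\phi(\cdot-u)$ for $u$ in a finite grid in $[S,B-S]$. Choose a basis $\Phi=(\phi_1,\dots,\phi_d)$ of this span such that the functions $\mathcal A\phi_k/\sqrt2$ are orthonormal. Each $\phi_k$ is supported in $(0,B)$.

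If the grid is fine enough, then for every $u\in[S,B-S]$ the function $L(\cdot-u)$ is within $2\delta$ of the span of the $\mathcal A\phi_k$. By (4.4), the Euclidean length of the vector $\beta(u)=K*\Phi(u)$ is $c_0$ times the norm of the projection of $L(\cdot-u)$ on this span. Therefore

$$\frac1B\int_0^B|\beta(u)|\,du\ge(1-\delta)\,c_0(\|L\|_2-2\delta). \tag{4.5}$$

*Step 2. The alternatives and their information.* Let $b_j=2\varepsilon+jBh$, and use all $j\ge0$ with $b_{j+1}\le T/\ell$. Put

$$a_j=\frac1{Nb_j\sqrt\ell},\qquad w_j(x)=\frac{x^2-b_j^2}{2b_jh}.$$

Fix $A>1$. For $\theta_j\in[-A,A]^d$ define

$$q_\theta(x)=q_0(x)+\sum_ja_j\,\theta_j\cdot\Phi(w_j(x)),\qquad x>0.$$

The $j$th term is supported in $(b_j,b_{j+1})$, and $\int x\Phi(w_j(x))\,dx=b_jh\int\Phi=0$. The ratio of this term to $q_0$ is $O(b_j\sqrt\ell/N)=O(\ell^{-1/2})$. So for large $n$ every $q_\theta$ corresponds to a member of $\mathcal F_n$. Since the kernel in (1.1) is positive, we also have $\gamma_\theta=\gamma_0(1+O(\ell^{-1/2}))$ uniformly on $(0,T)$.

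Now fix $j$ and all $\theta_i$ with $i\ne j$, and write $a,b$ for $a_j,b_j$. An asterisk refers to the parameter value $\theta_j=0$. For $\theta_j=\vartheta$ an observation has density $y\{\gamma_*(y)+\vartheta\cdot\Delta(y)\}$, where

$$\Delta(y)=a\int_y^\infty\frac{\Phi(w_j(r))}{\sqrt{r^2-y^2}}\,dr=a\sqrt{\frac h{2b}}\;\Psi(w_j(y)),\qquad \Psi(w)=\int_w^\infty\frac{\Phi(v)\,dv}{\sqrt{1+2hv/b}\,\sqrt{v-w}}.$$

The score $s=\sqrt n\,\Delta/\gamma_*$ satisfies $E_*s=0$ and $\sup|s|=O(\sqrt{n/\ell})$. The substitution $w=w_j(y)$ gives

$$E_*ss^{\top}=\frac12\int_{-b/(2h)}^B\frac{\Psi(w)\Psi(w)^\top}{\ell b^2\gamma_*(y)}\,dw.$$

We have $|\Psi(w)-\mathcal A\Phi(w)|\le C(h/b)\langle w\rangle^{-1/2}$. On the range of integration $\langle w\rangle\le Cb/h$, and hence $|\Psi(w)|\le C\langle w\rangle^{-3/2}$. By (4.3) the denominator is bounded away from zero on this range, and it tends to one for fixed $w$. Dominated convergence shows that $E_*ss^\top$ tends to the identity matrix $I$.

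This limit and those in the next step hold along any sequence of choices of $j$ and the other parameters. They are therefore uniform in these choices.

*Step 3. The Bayes risk on one interval.* Under $P_*$, Lindeberg's theorem shows that $Z_n=n^{-1/2}\sum s(X_i)$ converges in law to a standard normal vector $\zeta$ in $\mathbb R^d$. Also $n^{-1}\sum s(X_i)s(X_i)^\top\to I$ in probability, since the entries have variance $O(1/\ell)$. Expanding $\sum\log(1+\vartheta\cdot s(X_i)/\sqrt n)$, we find that the likelihood ratio is at least

$$\exp(\vartheta\cdot Z_n-|\vartheta|^2/2-\rho_n)=e^{-\rho_n}\frac{\varphi(\vartheta-Z_n)}{\varphi(Z_n)}$$

for all $\vartheta\in[-A,A]^d$. Here $\varphi$ is the density of $\zeta$, and $0\le\rho_n\to0$ in probability.

Let $Q=(-A+\sqrt A,A-\sqrt A)^d$ and $m_A=E|\zeta_1|I_{\{|\zeta|\le\sqrt A\}}$. If $Z_n\in Q$, then the ball of radius $\sqrt A$ about $Z_n$ lies in the parameter cube. By symmetry, the integral of $|\tau-p\cdot\vartheta|\varphi(\vartheta-Z_n)$ over this ball is at least $|p|m_A$, for every number $\tau$ and every vector $p$. So for every statistic $\tau$ and every $p\in\mathbb R^d$,

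$$\frac1{(2A)^d}\int_{[-A,A]^d}E_\vartheta|\tau-p\cdot\vartheta|\,d\vartheta\ge\frac{|p|m_A}{(2A)^d}\,E_*\frac{e^{-\rho_n}I_Q(Z_n)}{\varphi(Z_n)}=|p|(e_A+o(1)), \tag{4.6}$$

where $e_A=m_A(1-A^{-1/2})^d$. The last step holds because the expectation tends to the volume of $Q$. The term $o(1)$ does not depend on $\tau$ or $p$.

*Step 4. Summation.* Give the $\theta_j$ independent uniform distributions. At $x=b_j+hu$, with $0<u<B$,

$$K_h*q_\theta(x)=K_h*q_*(x)+a_j\theta_j\cdot\beta_j(u),\qquad \beta_j(u)=\int K(u-v)\,\Phi\Big(v+\frac{hv^2}{2b_j}\Big)dv,$$

and $\beta_j(u)\to\beta(u)$ uniformly in $j$ and $u$. Condition on the other parameters, and apply (4.6) with $p=\beta_j(u)$ and $\tau=(\hat q(x)-K_h*q_*(x))/a_j$. After integration over $x$, the Bayes risk of any $\hat q$ is at least

$$\Big(\frac{e_A}B\int_0^B|\beta(u)|\,du+o(1)\Big)\sum_jBha_j.$$

Here

$$\sum_jBha_j\sim\frac1{N\sqrt\ell}\int_{2\varepsilon}^{T/\ell}\frac{dx}x\sim\frac{\sqrt{\log T}}N.$$

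Let $n\to\infty$ and then $A\to\infty$, so that $e_A\to\sqrt{2/\pi}$. Finally let $\delta\to0$ in (4.5). By (2.3) the resulting constant is $\kappa$. □

**Remark 4.2.** Let $R=\infty$. The ratio of (4.2) to (4.1) is asymptotic to

$$\Big(\frac{\log N}{2\log N+\log(1/h)}\Big)^{1/2}\le\frac1{\sqrt2},$$

so $f_{nh}$ is never asymptotically minimax. For $h=n^{-\alpha}$ with $0<\alpha<1/2$, both risks are of order $\sqrt{\log n/(nh^2)}$. At the usual choice $h=n^{-1/6}$ their ratio tends to $\sqrt{2/5}$.

## 5. The estimators of Taylor and of Hall & Smith.

As in the simulations of EH, we omit the factor $\mu$ from both estimators. Taylor's estimator is $f^T_{nh}(x)=n^{-1}\sum\psi_h^T(x,X_i)$, where

$$\psi_h^T(x,t)=-\frac2\pi\frac d{dx}\int_x^\infty\frac{K_h(y-t)}{\sqrt{y^2-x^2}}\,dy.$$

It need not be integrable at the origin, so we consider it on $(2h,\infty)$. EH observed in their simulations that it almost coincides with $f_{nh}$ away from zero. The next result shows that this persists even where both estimators are inconsistent.

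**Theorem 5.1.** *If $f$ has a finite mean and $h\to0$, then $\int_{2h}^\infty|f^T_{nh}-f_{nh}|\to0$ almost surely. If also $nh^2\to\infty$, then*

$$\int_{2h}^\infty|\hat\mu f^T_{nh}-f|=J_n+o(1)\quad\text{almost surely.}$$

**Proof.** Let $x\ge2h$ and $z=(t-x)/h$. Both $\psi_h$ and $\psi^T_h$ vanish for $z\le-1$, and in particular for $t\le h$. To differentiate in the definition of $\psi^T_h$, first substitute $y=xv$. Returning to $y$ and putting $y=x+hs$, we get

$$\psi_h^T(x,t)=\frac2{\pi h^{3/2}}\int_0^\infty\frac{1+hs/x}{\sqrt{2x+hs}}\,\frac{K'(z-s)}{\sqrt s}\,ds.$$

By (A.1) in the appendix, $\psi_h$ is given by the same integral with the first fraction replaced by $(2t-hs)^{-1/2}$. For $-1<z\le2$ only $s\le3$ contributes, and both factors are $(2t)^{-1/2}(1+O(h/t))$.

For $z>2$, integration by parts in (2.1) and differentiation under the integral defining $\psi^T_h$ give

$$\psi_h^T(x,t)-\psi_h(x,t)=\frac2\pi\int_{-1}^1\frac{K(v)}{\{h(z-v)\}^{3/2}}\Big\{\frac{x+hv}{(t+x+hv)^{3/2}}-\frac x{(t+x-hv)^{3/2}}\Big\}dv.$$

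The expression in the large braces is at most $4ht^{-3/2}$ in absolute value. So in both cases $|\psi_h^T-\psi_h|\le Ch^{-1/2}t^{-3/2}\langle z\rangle^{-3/2}$, and consequently

$$\int_{2h}^\infty|f_{nh}^T-f_{nh}|\le\frac Cn\sum_{i=1}^n\frac1{X_i}\min\big(1,\sqrt{h/X_i}\big).$$

The right side increases with $h$, and $E(1/X_1)<\infty$. The first assertion follows from the strong law of large numbers and dominated convergence.

If $N\to\infty$, then (2.7) and (3.3) show that $\int_0^{2h}|f_{nh}-Ef_{nh}|\to0$ almost surely. By (3.2), the interval $(0,2h)$ then contributes $o(1)$ to $J_n$. Since $K_h$ vanishes outside this interval on the positive axis, the second assertion follows. □

Thus, among sequences with $h\to0$ and $nh^2\to\infty$, condition (3.4) also characterizes universal consistency of Taylor's estimator on $(2h,\infty)$.

Hall & Smith smooth the squared radii. In terms of $L$ their estimator is

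$$f_{nh}^{HS}(x)=2xf^{(1)}_{nh}(x^2),\qquad f^{(1)}_{nh}(y)=\frac2{\pi nh^{3/2}}\sum_{i=1}^nL\Big(\frac{X_i^2-y}h\Big).$$

**Theorem 5.2.** *For every nonrandom sequence $h\to0$ there is a bounded density $f$ on $[1,\infty)$, with a finite mean, such that for every fixed $c\geq0$*

$$\int_c^\infty|\hat\mu f_{nh}^{HS}-f|\to\infty\quad\text{in probability.}$$

**Proof.** By (1.1) we may write $X_i^2=Y_i^2(1-U_i^2)$, where $Y_i$ has density $xq(x)$, $U_i$ is uniform on $(0,1)$, and all these variables are independent. Put $p_n=\max(h^{1/4},n^{-1/2})$. Since $p_n\to0$, we can give $Y_i$ a bounded density on $[1,\infty)$ with $P(Y_i>n^3)\ge p_n$ for all large $n$. This determines a bounded $f$ with a finite mean.

Call the index $i$ large if $Y_i>n^3$. With probability tending to one there are at least $np_n/2$ large indices. Given $Y_i>n^3$, the probability that $X_i^2$ falls in a specified interval of length $2n$ is at most $\sqrt{2n}/n^3$. Hence, except on an event of probability at most $n^2\sqrt{2n}/n^3$, each $X_i^2$ with a large index is at distance more than $n$ from zero and from all other $X_j^2$.

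Put $\lambda=\int_{-1}^1|L|$, which is positive by (4.4). On the window $|y-X_i^2|\le h$ of a large index, the other terms $L((X_j^2-y)/h)$ add up to at most $Cn\cdot n^{-3/2}$ in absolute value. The integral of $|f^{(1)}_{nh}|$ over this window is therefore at least $2(\lambda-Cn^{-1/2})/(\pi n\sqrt h)$. The windows are disjoint and lie in $(n-1,\infty)$. So with probability tending to one,

$$\int_{\sqrt{n-1}}^\infty|f_{nh}^{HS}|\ge\frac{\lambda p_n}{2\pi\sqrt h}\ge\frac\lambda{2\pi}h^{-1/4}.$$

Since $\hat\mu\to\mu$ and $\|f\|_1=1$, the theorem follows. □

## 6. Discussion.

The condition $nh^2/\log(1/h)\to\infty$ of EH can be weakened to (3.4), and for universal $L_1$ consistency it cannot be weakened further. The logarithm has a different source from the one in their variance bound. The standard deviation at $x$ is proportional to $\sqrt{g(x)/x}$, and by (2.10) its integral is largest when $\log X_1$ is spread evenly over a long interval. The counterexamples in section 3 accordingly have means that are only just finite. For bounded radii the same effect appears in theorem 4.1 as a factor $\sqrt{\log R}$ when $R\le h\sqrt n$.

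Truncation removes the logarithm from the condition for consistency. By (2.8), (2.11), (3.2) and (3.3), the estimator $\hat f_nI_{(0,h\sqrt n]}$ is almost surely $L_1$ consistent for every density with a finite mean as soon as $h\to0$ and $nh^2\to\infty$. From the maximal risk in theorem 4.1, however, no estimator can remove the logarithmic factor.

The three kernel estimators have pointwise variances of the same order, but theorems 3.2, 5.1 and 5.2 separate them. A fixed window for the squared radii corresponds to a window of order $h/x$ for the radii, which is too narrow for the largest profiles. All our results assume independent observations and nonrandom bandwidths, and we have not treated bandwidths chosen from the data.

## Appendix. Proofs of lemma 2.1 and theorem 2.2.

**Proof of lemma 2.1.** The vanishing for $z\le-1$ is immediate from the definitions. We always have $|\psi_h|\le\|K'\|_\infty/h^2$. If $x<2h$ and $t\ge6h$, then only $u\le3h\le t/2$ contributes to (2.1), which gives $|\psi_h|\le C/(ht)$. Together these bounds prove (2.4).

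For $x\ge2h$, substitute $u=t-hs$ in (2.1). Since $K'$ is odd,

$$h^{3/2}t^{1/2}\psi_h(x,t)=c_0\int_0^{\infty}s^{-1/2}\Big(1-\frac{hs}{2t}\Big)^{-1/2}K'(z-s)\,ds, \tag{A.1}$$

where only $s\le z+1\le t/h$ contributes.

Suppose that $|\phi(s)|\le Ms^p$ and $|\phi'(s)|\le Ms^{p-1}$ on $(0,z+1]$, with $p=\pm1/2$. Then

$$\Big|\int_0^\infty\phi(s)K'(z-s)\,ds\Big|\le CM\langle z\rangle^{p-1}.$$

For $z\le2$ this is immediate. For $z>2$, since $\int K'=0$, the integral equals $\int_{-1}^1\{\phi(z-v)-\phi(z)\}K'(v)\,dv$, and the mean value theorem applies.

Take $p=-1/2$ and $M=C$, with $\phi(s)=s^{-1/2}$ and with $\phi(s)=s^{-1/2}(1-hs/(2t))^{-1/2}$. This gives the bound on $L$ and the first bound in (2.5). The difference of these two functions satisfies the hypothesis with $p=1/2$ and $M=Ch/t$, which gives the second bound. □

**Proof of theorem 2.2.** Put

$$D(x)=h^2E\psi_h(x,X_1)^2-c_0^2\|L\|_2^2\,\gamma(x).$$

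By (2.7) and (1.2), $\|D\|_1\le C/\mu$. The main point is the weighted bound

$$\int_{2h}^\infty x^{3/2}|D(x)|\,dx\le Ch^{1/2}. \tag{A.2}$$

For $x\ge2h$, and with $t=x+hz$, write $D=D_1+D_2$, where

$$D_1(x)=\int_{-1}^\infty\{h^3t\,\psi_h(x,t)^2-c_0^2L(z)^2\}\gamma(t)\,dz,\qquad D_2(x)=c_0^2\int_{-1}^\infty L(z)^2\{\gamma(x+hz)-\gamma(x)\}\,dz.$$

By (2.5) the expression in braces in $D_1$ is at most $C(h/t)\langle z\rangle^{-2}$ in absolute value. Since $t\ge x/2\ge h$, we have $x^{3/2}h/t\le Ch^{1/2}t$. As $\int t\gamma(t)\,dt=1$, the term $D_1$ satisfies (A.2).

For $D_2$ write $\gamma=\int\gamma_r\,q(r)\,dr$, with $\gamma_r(x)=(r^2-x^2)^{-1/2}I_{(0,r)}(x)$. The function $\gamma_r$ increases on $(0,r)$, so for $s>0$

$$\int_0^\infty|\gamma_r(x+s)-\gamma_r(x)|\,dx\le2\int_{(r-s)_+}^r\gamma_r\le4\sqrt{s/r}.$$

If $x\ge2h$ and $s\ge-h$, then $\gamma_r(x+s)-\gamma_r(x)$ vanishes unless $x\le2r$. For all $s\ge-h$ we therefore have

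$$\int_{2h}^\infty x^{3/2}|\gamma(x+s)-\gamma(x)|\,dx\le C|s|^{1/2}\int rq(r)\,dr=C|s|^{1/2}.$$

Since $\int L(z)^2|z|^{1/2}dz<\infty$, the term $D_2$ also satisfies (A.2).

Now take $a=2h^{1/3}\mu^{2/3}$, which is at least $2h$. The Cauchy–Schwarz inequality on $(0,a)$ and on $(a,\infty)$ gives

$$\int_0^\infty\sqrt{|D|}\le(a\|D\|_1)^{1/2}+\Big(\int_a^\infty x^{3/2}|D|\,dx\int_a^\infty x^{-3/2}dx\Big)^{1/2}\le C(a/\mu)^{1/2}+C(h/a)^{1/4}\le C(h/\mu)^{1/6}.$$

Finally, $nh^2\operatorname{var}f_{nh}=c_0^2\|L\|_2^2\gamma+D-(hEf_{nh})^2$, so the integrand in the theorem is at most $\sqrt{|D|}+h|Ef_{nh}|$. By (2.2) the integral of the last term is at most $2h/\mu\le2(h/\mu)^{1/6}$. □
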